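# A Golden Ratio Barrier for Regular Reformulations of Perturbed Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia rewrote the optimality conditions of a second-order cone program as nonsmooth equations on which Newton's method converges Q-quadratically without strict complementarity, and announced an extension to $p$-cones. We determine how far such an extension can go. We allow every data-independent, locally Lipschitz reformulation, with any number of auxiliary variables, whose generalized Jacobians are nonsingular at strongly regular solutions. Order is measured by a one-step error estimate valid at all points near the solution.

For $1<p<\infty$, $p\ne2$ and $q=p/(p-1)$, the best order is $\min\{p,q,\max(p,q)-1\}$. This never exceeds the golden ratio $\varphi$. The reformulation by projection attains it, and on explicit programs converges exactly this slowly from an open set of warm starts.

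The golden ratio is also a threshold for arbitrary closed convex cones. Suppose a cone, paired with a suitable second-order cone, has a reformulation of order $\rho>1$. Then a data perturbation of size $\delta$ moves nondegenerate solutions by $O(\delta^{\rho-1})$ if $\rho\le\varphi$, and by $O(\delta)$ if $\rho>\varphi$. The exponent and the threshold are sharp.

**Key words.** $p$-cone, semismooth Newton method, order of convergence, warm start, lower bound

## 1 Introduction and Notations

### 1.1 Motivation

This paper asks for which cones a Newton method can warm start a conic program as well as it does for second-order cones. Xia [15] adds two variables to each second-order cone and turns the optimality conditions into a square system of nonsmooth equations. Her hypotheses are primal-dual nondegeneracy and a mild nonvanishing condition. Under them, every generalized Jacobian at the solution is nonsingular, and the semismooth Newton method [10, 11] converges Q-quadratically. Strict complementarity is not required. The last section of [15] announces, without statements or proofs, extensions to semidefinite, symmetric and $p$-cone programming.

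For symmetric cones there is a good reason to expect the quadratic rate: the projection onto the cone is strongly semismooth [5, 14]. For a semialgebraic cone, the projection is semismooth of some positive order at each point [2].

The closest earlier work is that of Chen, Ma and Sun [4], who show that this order can be arbitrarily small for slices of the semidefinite cone. Their examples are lifts of the $p$-cones with $p=2^k$, and their computation gives the bound $q$ (in our convention for the order) for the projection onto these lifts. We use their curve in §3.4. Using Sun's implicit function theorem [13], they also show that the order is invariant under linear isomorphisms. Optimal error bounds for the faces of $p$-cones are due to Lindstrom, Lourenço and Pong [8].

A bad projection does not by itself settle the question, because the systems of [15] never evaluate a projection. A good choice of auxiliary variables might remove the difficulty. We therefore study all locally Lipschitz reformulations that keep the nonsingularity property of [15]. We ask for this property only at strongly regular solutions, and we measure order by the usual one-step estimate.

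We find the best order for every $p\in(1,\infty)$. It is $2$ for $p=2$, so the rate in [15] is optimal in this class. For every other $p$ it is at most $\varphi=(1+\sqrt5)/2$. We then show that, on any closed convex cone, an order above $\varphi$ forces a linear perturbation bound at nondegenerate solutions.

There are five more sections. In §2 we define reformulations and their order. In §3 we show that every reformulation is limited by the geometry of the projection, and we compute the best order for $p$-cones. The perturbation theorem for general cones is in §4. Examples, including slowly converging Newton sequences, are in §5. Consequences and limitations are collected in §6.

### 1.2 Notations

Semicolons stack column vectors. Norms without a subscript are Euclidean. Constants in $O(\cdot)$, and constants denoted by $L$, may depend on the point near which an estimate is made.

Let $C\subseteq\mathbb R^N$ be a product of closed convex cones, called blocks. We write $C^*$ for its dual cone, $\Pi_C$ for the projection onto it, and
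$$M_C=\{(x,s): x\in C,\ s\in C^*,\ x^Ts=0\}.$$
The map $\Pi_C$ is nonexpansive and is the gradient of the convex function $\frac12\|\Pi_C(\cdot)\|^2$. By Moreau's decomposition,
$$(x,s)\in M_C\iff x=\Pi_C(x-s),\qquad \Pi_{C^*}(z)=z+\Pi_C(-z).\tag{1}$$

For $1<p<\infty$, the $p$-cone is $P_p^n=\{(x_0;\bar x)\in\mathbb R^n: x_0\ge\|\bar x\|_p\}$. Its dual is $P_q^n$, where $q=p/(p-1)$. The second-order cone is $Q^n=P_2^n$.

We consider programs
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\in C,\tag{2}$$
with $A\in\mathbb R^{m\times N}$ and $m\ge1$. A *solution* is a triple $(x,s,y)$ with
$$s-A^Ty=c,\qquad Ax=b,\qquad (x,s)\in M_C .$$

Put $F(s)=C\cap s^\perp$ and $F^*(x)=C^*\cap x^\perp$. As in [1, 9], a solution $(x^*,s^*,y^*)$ is *nondegenerate* if $A$ has full row rank and
$$\ker A\cap\operatorname{span}F(s^*)=\{0\},\qquad \operatorname{range}A^T\cap\operatorname{span}F^*(x^*)=\{0\}.\tag{3}$$
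It is *strongly regular* if, for all $(b',c')$ near $(b,c)$, the solution exists, is unique, and is a Lipschitz function of $(b',c')$.

Strong regularity implies nondegeneracy. Uniqueness of $y$ gives the rank condition. If (3) fails, then moving $x^*$ into $\operatorname{ri}F(s^*)$, or $s^*$ into $\operatorname{ri}F^*(x^*)$, gives a nearby program with many solutions.

The nonvanishing condition (13) of [15] is
$$x^*\neq0,\qquad (x_i^*,s_i^*)\ne(0,0)\ \text{ for every block } i.\tag{4}$$

For a locally Lipschitz map $G$, the set $\partial_BG(v)$ consists of the limits of Jacobians at points tending to $v$. Clarke's generalized Jacobian $\partial G(v)$ is its convex hull.

## 2 The System

**Definition 1** *A reformulation of $C$ is a locally Lipschitz map*
$$H=(X;S;\Psi):\mathbb R^{N+k}\to\mathbb R^N\times\mathbb R^N\times\mathbb R^k,\qquad k\ge0,$$
*such that $(X,S)$ maps $\Psi^{-1}(0)$ onto $M_C$.*

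The map $H$ does not depend on the data. With $v=(w;y)$, it turns (2) into the square system
$$G(v)=\bigl(S(w)-A^Ty-c;\ AX(w)-b;\ \Psi(w)\bigr)=0.\tag{5}$$
A zero $v^*$ of $G$ represents the solution $(X(w^*),S(w^*),y^*)$.

For instance, system (15) of [15] uses, in each block,
$$w=(\lambda;\omega;z),\quad X=\lambda z,\quad S=\omega(z_0;-\bar z),\quad \Psi=\bigl(z_0-1;\ \min(\lambda,\omega,z_0^2-\|\bar z\|^2)\bigr).$$
Every locally Lipschitz complementarity function with $N$ components is a reformulation, with $w=(x;s)$. Robinson's normal map [12] corresponds to $k=0$, $X=\Pi_C$ and $S=\Pi_C-I$. We call this the *projection reformulation*.

**Definition 2** *Let $\rho>1$. A zero $v^*$ of $G$ is regular if every element of $\partial G(v^*)$ is nonsingular. A regular zero has order $\rho$ if*
$$\|v-V^{-1}G(v)-v^*\|\le L\|v-v^*\|^\rho\quad\text{for all } v \text{ near } v^* \text{ and all } V\in\partial_BG(v).\tag{6}$$
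*A reformulation has order $\rho$ if, for all data, every zero representing a strongly regular solution that satisfies (4) is regular and has order $\rho$.*

In this language, Theorem 2 of [15] gives a reformulation of order $2$ for products of second-order cones.

The next lemma shows why regularity matters for warm starting. It also shows that regularity can hold only at strongly regular solutions. The uniqueness argument is the standard one for monotone maps; see [7].

**Lemma 1** *A regular zero $v^*$ represents a strongly regular solution $(x^*,s^*,y^*)$. For each $(x,s)\in M_C$ near $(x^*,s^*)$ there is a $w$ with $H(w)=(x;s;0)$ and $\|w-w^*\|\le L\|(x;s)-(x^*;s^*)\|$.*

**Proof:** By Clarke's inverse function theorem [6, Theorem 7.1.1], $G$ has a Lipschitz local inverse. For small $\pi=(\gamma;\beta)$, the point $G^{-1}(\pi;0)$ represents a solution $(x_\pi,s_\pi,y_\pi)$ for the data $(A,b+\beta,c+\gamma)$. This solution is Lipschitz in $\pi$.

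Let $(x,s,y)$ be any solution for the same data, and let $\pi'=\pi+\varepsilon d$ with $\varepsilon>0$ small. Both pairs $(x,s)$ and $(x_{\pi'},s_{\pi'})$ lie in $M_C$, so
$$0\ge(x-x_{\pi'})^T(s-s_{\pi'})=-\varepsilon\, d^T(x-x_{\pi'};\,y-y_{\pi'}).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. As $d$ is arbitrary, $(x,y)=(x_\pi,y_\pi)$, and hence $s=s_\pi$.

For the last claim, apply this uniqueness to $(x,s,y^*)$, which is a solution for $\pi=(s-s^*;A(x-x^*))$. ■

## 3 Reformulations

### 3.1 Preliminary

**Definition 3** *Let $f$ be locally Lipschitz and $\rho>1$. We say that $f$ has remainder of order $\rho$ at $z^*$ if*
$$\|f(z)-f(z^*)-f'(z)(z-z^*)\|\le L\|z-z^*\|^\rho\quad\text{for almost all } z \text{ near } z^*.\tag{7}$$
*We say that $f$ is conical of order $\rho$ at $z^*$ if, for all small $h$ and all $\tau\in[0,1]$,*
$$\|f(z^*+\tau h)-f(z^*)-\tau\,(f(z^*+h)-f(z^*))\|\le L\tau\|h\|^\rho.\tag{8}$$

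Condition (7) is the estimate in the definition of $(\rho-1)$-order semismoothness [11]. We record two standard consequences.

**Lemma 2** *If (7) holds, then it holds for every $z$ near $z^*$ with any element of $\partial f(z)$ in place of $f'(z)$. Moreover, $f$ is conical of order $\rho$ at $z^*$.*

**Proof:** The set $\partial f(z)d$ does not change when a null set is excluded from the definition of $\partial f$ [6, Proposition 2.6.4]. Taking $d=z-z^*$ gives the first claim.

For almost every small $h$, (7) holds at $z^*+\theta h$ for almost all $\theta\in(0,1]$. The function $\theta\mapsto(f(z^*+\theta h)-f(z^*))/\theta$ then has derivative of norm at most $L\theta^{\rho-2}\|h\|^\rho$ almost everywhere. Integrating over $[\tau,1]$ gives (8) for these $h$. Continuity gives it for all small $h$. ■

Our lower bounds come from the following inequality, which bounds the error of a trapezoidal rule.

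**Lemma 3** *Let $(x^*,s^*)\in M_C$, and let $\Pi_C$ be conical of order $\rho$ at $z^*=x^*-s^*$. Then for $(x,s)\in M_C$ near $(x^*,s^*)$,*
$$|x^Ts^*-s^Tx^*|\le L\|(x;s)-(x^*;s^*)\|^{1+\rho}.\tag{9}$$

**Proof:** Put $h=x-s-z^*$. By (8),
$$\tfrac12\|x\|^2-\tfrac12\|x^*\|^2=\int_0^1\Pi_C(z^*+\tau h)^Th\,d\tau=\tfrac12(x+x^*)^Th+O(\|h\|^{1+\rho}).$$
By complementarity, $(x+x^*)^Th=\|x\|^2-\|x^*\|^2+x^Ts^*-s^Tx^*$. ■

### 3.2 The Projection

**Proposition 1** *In the projection reformulation, every strongly regular solution is represented by a regular zero. If $\Pi_C$ has remainder of order $\rho$ at $w^*=x^*-s^*$, this zero has order $\rho$.*

**Proof:** By (1), strong regularity says that $G$ has a Lipschitz local inverse. Hence the elements of $\partial_BG(v^*)$ are nonsingular. The elements of $\partial G(v^*)$ have the form
$$V(W)=\begin{pmatrix}W-I&-A^T\\ AW&0\end{pmatrix},\qquad W=\sum_j\alpha_jW_j,$$
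where $\alpha_j>0$, $\sum_j\alpha_j=1$ and $W_j\in\partial_B\Pi_C(w^*)$. Each $W_j$ is symmetric, with $0\preceq W_j\preceq I$.

Suppose $V(W)(d;\eta)=0$. Then $(Wd)^T(W-I)d=\eta^TAWd=0$, so $W(I-W)d=0$. Thus $W$ fixes $Wd$ and annihilates $d-Wd$. Since $0\preceq W_j\preceq I$, each $W_j$ does the same, and $W_jd=Wd$. Therefore $V(W_j)(d;\eta)=0$, which forces $(d;\eta)=0$.

So $v^*$ is regular, and the inverses in (6) are uniformly bounded near $v^*$. The map $G$ inherits (7) from $\Pi_C$, and Lemma 2 gives (6). ■

### 3.3 General Reformulations

Fix a reformulation $H$, a point $w^*\in\Psi^{-1}(0)$ and a vector $y^*\in\mathbb R^m$. Put $x^*=X(w^*)$, $s^*=S(w^*)$ and $v^*=(w^*;y^*)$. For each $A$, let $G_A$ be the system (5) with $b=Ax^*$ and $c=s^*-A^Ty^*$. All these systems vanish at $v^*$.

**Theorem 1** *Suppose the matrices $A$ for which $v^*$ is a regular zero of $G_A$ of order $\rho$ span $\mathbb R^{m\times N}$. Then $\Pi_C$ is conical of order $\rho$ at $z^*=x^*-s^*$.*

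**Proof:** Let $A$ be such a matrix. Apply (6) at $v=(w;y^*)$, where $H$ is differentiable at $w$, and multiply by the bounded matrix $V=G_A'(v)$. This shows that $S$, $AX$ and $\Psi$ have remainder of order $\rho$ at $w^*$.

The matrices $A$ for which $AX$ has this property form a linear space, which by hypothesis is all of $\mathbb R^{m\times N}$. So $X$ has the property too. By Lemma 2, $H$ is conical of order $\rho$ at $w^*$.

Now fix one $A$ for which $v^*$ is regular. For small $h$, put $x=\Pi_C(z^*+h)$ and $s=x-z^*-h$. Lemma 1 gives a point $w=w^*+O(\|h\|)$ with $H(w)=(x;s;0)$. For $w_\tau=w^*+\tau(w-w^*)$ we obtain
$$H(w_\tau)=\bigl(x^*+\tau(x-x^*);\ s^*+\tau(s-s^*);\ 0\bigr)+O(\tau\|h\|^\rho).$$

Replace the last component of $G_A(w_\tau;y^*)$ by zero and apply the Lipschitz map $G_A^{-1}$. This gives a point $w'\in\Psi^{-1}(0)$ within $O(\tau\|h\|^\rho)$ of $w_\tau$. The pair $(x',s')=(X(w'),S(w'))$ lies in $M_C$, and
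$$x'=x^*+\tau(x-x^*)+O(\tau\|h\|^\rho),\qquad x'-s'=z^*+\tau h+O(\tau\|h\|^\rho).$$
Since $x'=\Pi_C(x'-s')$ and $\Pi_C$ is nonexpansive, (8) follows. ■

One extra block is enough to place any complementary pair inside a strongly regular solution.

**Corollary 1** *Let $K\subseteq\mathbb R^n$ be a closed convex cone and $1<r<\infty$. If $K\times P_r^{n+2}$ has a reformulation of order $\rho$, then $\Pi_K$ is conical of order $\rho$ at every point.*

**Proof:** At the origin, (8) holds by positive homogeneity. Let $(x^*,s^*)\in M_K$ be nonzero, and let $\mathbf 1\in\mathbb R^{n+1}$ be the vector of ones. Put $g(x)=\|\mathbf 1+(0;x-x^*)\|_r$, and consider
$$\min\ (s^*-\nabla g(x^*))^Tx+\xi_0\quad\text{s.t.}\quad\bar\xi=\mathbf 1+(0;x-x^*),\ \ x\in K,\ \ \xi\in P_r^{n+2}.$$
The Hessian of $\|\cdot\|_r$ at $\mathbf 1$ is a positive multiple of the projector onto $\mathbf 1^\perp$. Hence $\nabla^2g(x^*)$ is positive definite.

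Perturb $(b,c)$ by a small $\pi$ and eliminate $\xi$. What remains is the minimization over $K$ of a convex function $g_\pi$. This function is smooth in $(x,\pi)$ and strongly convex in $x$ near $(x^*,0)$, and $\nabla g_0(x^*)=s^*$. Its minimizer is therefore unique and Lipschitz in $\pi$, and it equals $x^*$ for $\pi=0$.

Complementarity forces the second dual block to be the cost of $\xi_0$ times $(1;-\nabla\|\cdot\|_r(\bar\xi))$. The dual equations then determine $y$ and give the first dual block $\nabla g_\pi(x)$. So the solution is strongly regular, satisfies (4), and has first block $(x^*,s^*)$.

Let $v^*$ represent this solution. By hypothesis it is regular. It remains a regular zero of $G_{A'}$ for $A'$ near $A$. Indeed, by [6, Proposition 2.6.4] regularity can be tested using only points where $H$ is differentiable, and there the Jacobians change by $O(\|A'-A\|)$.

By Lemma 1, these nearby programs have strongly regular solutions. Hence $v^*$ has order $\rho$ for an open set of matrices. Apply Theorem 1 and restrict to the first block. ■

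### 3.4 $p$-Cones

Define
$$\rho(2)=2,\qquad \rho(p)=\min\{p,\ q,\ \max(p,q)-1\}\quad(p\ne2).$$
For $p>2$ this is the smaller of the decreasing function $q$ and the increasing function $p-1$. The two agree at $p=\varphi+1$. Since $\rho(p)=\rho(q)$, we have $\rho(p)\le\varphi$ for all $p\neq2$, with equality exactly for $p=\varphi$ and $p=\varphi+1$.

**Theorem 2** *Let $1<p<\infty$. For every product of $p$-cones and second-order cones, the projection reformulation has order $\rho(p)$. For $n\ge3$, neither $P_p^n\times P_p^{n+2}$ nor $P_p^n\times Q^{n+2}$ has a reformulation of larger order.*

We prove this by examining the projection point by point. For $\|u\|_p=1$, define $\hat u$ by $\hat u_j=\operatorname{sign}(u_j)|u_j|^{p-1}$. Then $\|\hat u\|_q=u^T\hat u=1$. A complementary pair in which neither vector is interior to its cone has the form
$$x=\lambda(1;u),\qquad s=\omega(1;-\hat u),\qquad\lambda,\omega\ge0.\tag{10}$$
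Call a pair *sparse* if it is nonzero, has this form, and some $u_j$ is zero. Put
$$\rho_p(x,s)=\begin{cases}\min(2,p)&\text{sparse},\ \omega=0,\\ \min(2,q)&\text{sparse},\ \lambda=0,\\ \min(2,\max(p,q)-1)&\text{sparse},\ \lambda\omega>0,\ p\ne2,\\ 2&\text{otherwise.}\end{cases}$$

**Proposition 2** *The projection $\Pi$ onto $P_p^n$ has remainder of order $\rho_p(x^*,s^*)$ at $z^*=x^*-s^*$. If this number is less than $2$, then $\Pi$ is not conical of any larger order at $z^*$. The latter conclusion also holds for $p=2$ at sparse pairs with $\lambda^*=0$.*

**Proof:** By (1), we may assume $p\ge2$.

We begin with (7). If $z^*=0$, the remainder vanishes by Euler's identity. Otherwise, take a neighborhood of $z^*$ that meets $P_p^n$ or $-P_q^n$ only if $z^*$ lies in that cone. The map $\Pi$ is linear on each of these cones, so the remainder vanishes in their interiors.

After discarding a null set, the following situation remains. Both $z^*$ and $z=x-s$ come from pairs of the form (10), and at $z$ we have $\lambda,\omega>0$ and all $u_j\ne0$. Near such a pair, (10) parametrizes a smooth $n$-dimensional manifold. It is a Lipschitz graph over $x-s$, so $\Pi$ is smooth near $z$. The tangent vectors are
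$$\dot x=\alpha(1;u)+\lambda(0;d),\qquad\dot s=\alpha'(1;-\hat u)-\omega(0;Dd),\qquad\hat u^Td=0,\tag{11}$$
where $D=(p-1)\operatorname{Diag}(|u_j|^{p-2})$. Note that $Du=(p-1)\hat u$.

Differentiating (1) gives $\Pi'(z)(\dot x-\dot s)=\dot x$. Since $0\preceq\Pi'(z)\preceq I$, the remainder in (7) is at most $\|x-x^*-\dot x\|+\|s-s^*-\dot s\|$. With $\alpha=\lambda-\lambda^*$ and $\alpha'=\omega-\omega^*$, this bound is
$$\|\lambda^*(u-u^*)-\lambda d\|+\|\omega^*(\hat u-\hat u^*)-\omega Dd\|.\tag{12}$$
Put $e=\|z-z^*\|$, so that $|\lambda-\lambda^*|\le e$ and $|\omega-\omega^*|\le e$. By Hölder's inequality, the numbers
$$\theta_1=1-\hat u^Tu^*,\qquad\theta_2=1-u^T\hat u^*$$
are nonnegative. Their sum is $(u-u^*)^T(\hat u-\hat u^*)$.

**case 1: $\lambda^*>0$.**
Here $u-u^*=O(e)$. Since $p\geq2$, also $\hat u-\hat u^*=O(e)$ and $D$ is bounded. Thus $\theta_1=O(e^2)$. Take $d=u-u^*-\theta_1u$, which satisfies $\hat u^Td=0$. Then (12) is
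$$\omega^*\|\hat u-\hat u^*-D(u-u^*)\|+O(e^2).$$
If $u_j^*\ne0$, the $j$th entry inside the norm is $O(e^2)$. If $u_j^*=0$, it equals $(2-p)\hat u_j$, which is $O(e^{p-1})$ and vanishes for $p=2$. This gives the stated order.

**case 2: $\lambda^*=0$, $\omega^*>0$.**
Here $\lambda\le e$ and $\hat u-\hat u^*=O(e)$. Let $\sigma=q$ if the pair is sparse, and $\sigma=2$ otherwise. Then $u-u^*=O(e^{\sigma-1})$ and $\theta_2=O(e^\sigma)$. Take
$$d=D^{-1}(\hat u-\hat u^*-\theta_2\hat u).$$
Because $D^{-1}\hat u=(q-1)u$, we have $\hat u^Td=0$. The $j$th entry of $D^{-1}(\hat u-\hat u^*)$ is $O(e)$ if $u_j^*\ne0$, and is $(q-1)u_j=O(e^{q-1})$ if $u_j^*=0$. Hence $d=O(e^{\sigma-1})$, and (12) equals
$$\lambda\|d\|+\|(\omega^*-\omega)(\hat u-\hat u^*)+\omega\theta_2\hat u\|=O(e^\sigma).$$

It remains to exclude larger orders. Let $u_j^*=0$, and let $e_j$ be the $j$th unit vector. For small $t>0$, use the curve (compare [4])
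$$u_t=(1-t^p)^{1/p}u^*+te_j,\qquad \hat u_t=(1-t^p)^{1/q}\hat u^*+t^{p-1}e_j,$$
and put $s=\omega^*(1;-\hat u_t)$.

If $\lambda^*\omega^*>0$ and $p>2$, take $x=\lambda^*(1;u_t)$. The distance to $(x^*,s^*)$ is $O(t)$, while
$$x^Ts^*-s^Tx^*\sim\lambda^*\omega^*(1/p-1/q)\,t^p.$$
So (9) requires $\rho\le p-1$.

If $\lambda^*=0$, take $x=t^{p-1}(1;u_t)$. The distance is $O(t^{p-1})$, while $x^Ts^*\sim\omega^*t^{2p-1}/p$. So (9) requires $(p-1)(1+\rho)\le2p-1$, that is, $\rho\le q$. ■

**Proof of Theorem 2:** We always have $\rho_p(x,s)\ge\rho(p)$, and projection onto a product acts blockwise. So Propositions 1 and 2 give the first claim. For $n\ge3$, sparse pairs of all three kinds exist. By Proposition 2, there is then a point where $\Pi$ is not conical of any order above $\rho(p)$. Corollary 1, with $r=p$ or $r=2$, gives the second claim. ■

**Remark 1** The bound also holds solution by solution. Let $\rho^*$ be the smallest value of $\rho_p$ over the blocks of a pair $(x^*,s^*)$. The projection reformulation has order $\rho^*$ there whenever the solution is strongly regular. If $\rho^*<2$, fix any reformulation and any $v^*$ representing the pair. By Theorem 1, the matrices $A$ for which $v^*$ is a regular zero of larger order form a null set.

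## 4 Perturbation

We now turn to arbitrary cones. Say that a closed convex cone $K\subseteq\mathbb R^n$ *admits order* $\rho$ if $K\times Q^{n+2}$ has a reformulation of order $\rho$.

**Theorem 3** *Suppose every block of $C$ admits order $\rho>1$, and let $(x^*,s^*,y^*)$ be a nondegenerate solution of (2). If $(A,b,c)$ is perturbed by a sufficiently small amount $\delta$, then the new program has a solution, and each of its solutions satisfies*
$$\|(x;s;y)-(x^*;s^*;y^*)\|\le\begin{cases}L\,\delta^{\rho-1}&\rho\le\varphi,\\ L\,\delta&\rho>\varphi.\end{cases}$$
*For every $\rho\in(1,\varphi]$ there is a cone admitting order $\rho$ for which the exponent $\rho-1$ cannot be increased.*

The guaranteed exponent thus jumps from $0.618\ldots$ to $1$ at the golden ratio. In particular, if a single nondegenerate program over $K$ violates the linear bound, then $K$ admits no order above $\varphi$.

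The proof rests on a growth lemma. Its first part uses the familiar passage from a Łojasiewicz inequality to an error bound; see [3]. The golden ratio enters in the second part.

**Lemma 4** *Let $\Pi_C$ be conical of order $\rho$ at every point. Let $s^*\in C^*$, $F=F(s^*)$ and $\nu=\rho/(\rho-1)$. Then for all $x\in C$ with $\|x\|\le1$:*

*(i) $\operatorname{dist}(x,F)^\nu\le L\,x^Ts^*$;*

*(ii) if $\rho>\varphi$, then $\operatorname{dist}(x,\operatorname{span}F)^2\le L\,x^Ts^*$.*

By scaling, both bounds then hold on every bounded subset of $C$.

**Proof:** We first show that
$$x^Ts^*\le L\|x\|\,\|s-s^*\|^\rho\qquad\text{for all }(x,s)\in M_C.\tag{13}$$
This is trivial if $x=0$ or $s=s^*$. For other $s$ near $s^*$, rescale $x$ to have norm $\|s-s^*\|$ and apply (9) at $(0,s^*)$. For $s$ bounded away from $s^*$, use $x^Ts^*=x^T(s^*-s)$.

Next let $x\in C$, $f=x^Ts^*$ and $\mu>0$. Put
$$x'=\Pi_C(x-\mu s^*),\qquad s'=s^*+(x'-x)/\mu.$$
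Then $(x',s')\in M_C$. From $\|x'\|^2=x'^T(x-\mu s^*)$ and $s'^T(x-x')\ge0$ we get
$$\|x'\|\le\|x\|,\qquad\|x'-x\|^2\le\mu f.\tag{14}$$

Proof of **(i)**: Let $\|x\|\le1$ and $f>0$. By (13) and (14), $x'^Ts^*\le L(f/\mu)^{\rho/2}$. Choose $\mu$ so that the right side is $f/2$. Then
$$\|x'-x\|\le(2L)^{1/\rho}f^{1/\nu}.$$
Repeat this step, stopping if $F$ is reached. The values of $f$ at least halve each time, so the points converge to a point of $F$. The total distance travelled is $O(f^{1/\nu})$.

Proof of **(ii)**: Fix $x^\circ\in\operatorname{ri}F$ and put $E=(\operatorname{span}F)^\perp$. We claim that, for some $\kappa>0$,
$$(x^\circ+d)^Ts^*\ge\kappa\|d\|^2\quad\text{for all small } d\in E\text{ with }x^\circ+d\in C.\tag{15}$$
Suppose not. Then there are $t_k\downarrow0$ and unit vectors $d_k\to d$ in $E$ such that $x^\circ+t_kd_k\in C$ and $(x^\circ+t_kd_k)^Ts^*=o(t_k^2)$.

Put $z^\circ=x^\circ-s^*$. By (14) with $\mu=1$, we have $\Pi_C(z^\circ+t_kd_k)=x^\circ+t_kd_k+o(t_k)$. Hence
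$$\bigl(\Pi_C(z^\circ+t_kd)-x^\circ\bigr)/t_k\to d.$$
For a fixed small $t>0$, apply (8) at $z^\circ$ with $h=td$ and $\tau=t_k/t$. Divide by $\tau$ and let $k\to\infty$. This shows that the pair $(x_t,s_t)\in M_C$ with $x_t-s_t=z^\circ+td$ satisfies
$$x_t=x^\circ+td+O(t^\rho),\qquad s_t=s^*+O(t^\rho).$$
Consequently,
$$x_t^Ts^*\le x_t^Ts^*+s_t^Tx^\circ=-(x_t-x^\circ)^T(s_t-s^*)=O(t^{1+\rho}).$$
On the other hand, $\operatorname{dist}(x_t,F)\ge t/2$ for small $t$. Part (i) now gives $\nu\ge1+\rho$. This means $\rho^2-\rho-1\le0$, contrary to $\rho>\varphi$. So (15) holds.

Finally, write $x\in C$ with $\|x\|\le1$ as $x_F+d$, where $x_F\in\operatorname{span}F$ and $d\in E$. For a small $\varepsilon>0$ independent of $x$, we have $x^\circ-\varepsilon x_F\in F$. Therefore $x^\circ+\varepsilon d=(x^\circ-\varepsilon x_F)+\varepsilon x$ lies in $C$. By (15), $\varepsilon\,x^Ts^*\ge\kappa\varepsilon^2\|d\|^2$. ■

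**Proof of Theorem 3:** We first show that perturbed solutions exist and are bounded. Consider the conditions
$$d\in C,\qquad Ad=0,\qquad A^T\eta\in C^*,\qquad c^Td+b^T\eta\le0.\tag{16}$$
They give $c^Td=d^Ts^*\ge0$ and $b^T\eta=(A^T\eta)^Tx^*\ge0$, so both terms vanish. Nondegeneracy then forces $(d;\eta)=0$. By compactness of the unit sphere, (16) has only the zero solution for all nearby data $(A',b',c')$ as well.

Taking $d=0$ shows that $b'\in\operatorname{int}(A'C)$. Taking $\eta=0$ shows that the minimum is attained for every feasible right-hand side. The optimal value is thus a finite convex function near $b'$, and a subgradient supplies the multiplier. The solutions are uniformly bounded as $\delta\to0$. Otherwise, since they satisfy $c'^Tx+b'^Ty=0$, a normalized subsequence would converge to a nonzero solution of (16).

Let $(\Delta x;\Delta s;\Delta y)$ be the change in the solution, and let $e$ be its norm. Boundedness gives $A\Delta x=O(\delta)$ and $\Delta s-A^T\Delta y=O(\delta)$. Hence
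$$x^Ts^*+s^Tx^*=-\Delta x^T\Delta s=O(\delta e).$$

By Corollary 1 and (1), both $\Pi_C$ and $\Pi_{C^*}$ are conical of order $\rho$ everywhere. Let $\nu=\rho/(\rho-1)$ if $\rho\le\varphi$, and $\nu=2$ otherwise. Lemma 4, applied to $C$ and to $C^*$, gives
$$\operatorname{dist}(\Delta x,\operatorname{span}F(s^*))+\operatorname{dist}(\Delta s,\operatorname{span}F^*(x^*))=O\bigl((\delta e)^{1/\nu}\bigr).$$
By nondegeneracy, the left side plus $\|A\Delta x\|+\|\Delta s-A^T\Delta y\|$ is a norm of $(\Delta x;\Delta s;\Delta y)$. Thus $e=O(\delta+(\delta e)^{1/\nu})$. Since $\nu\ge2$, it follows that $e=O(\delta^{1/(\nu-1)})$, which is the stated bound.

Sharpness is shown in Example 1 below. ■

## 5 Examples

### 5.1 Example 1

Let $p>2$, and consider
$$\min\ -x_1-\delta x_2\quad\text{s.t.}\quad x_0=1,\ x\in P_p^3.$$
For $\delta=0$ the solution has $x^*=(1;1;0)$ and $s^*=(1;-1;0)$. The faces $F(s^*)$ and $F^*(x^*)$ are the rays through $x^*$ and $s^*$. So the solution is strictly complementary and nondegenerate. For $\delta>0$,
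$$x_2=\delta^{q-1}(1+\delta^q)^{-1/p}.$$

Given $\rho\in(1,\varphi]$, choose $p$ so that $q=\rho$. Then $p-1=1/(\rho-1)\ge\rho$, and $P_p^3$ admits order $\rho$ by Theorem 2. The solution moves by at least a constant times $\delta^{\rho-1}$. This completes the proof of Theorem 3.

For $p<2$, minimize $x_0$ over $P_p^3$ subject to $x_1=1$ and $x_2=\delta$. At $\delta=0$ we get the same pair $(x^*,s^*)$, again nondegenerate, and $|s_2|\sim\delta^{p-1}$. By Lemma 1, for each $p\ne2$ there is therefore a nondegenerate, strictly complementary solution at which no reformulation is regular.

### 5.2 Example 2

Theorem 2 concerns the estimate (6). For the projection reformulation, the loss of order persists along entire Newton sequences. Every starting point is a warm start here, since any $v$ solves the program whose data $(c;b)$ are shifted by $G(v)$.

**Theorem 4** *For each $p\in(1,\infty)$ with $p\ne2$, there is a program over $P_p^3$ or $P_p^3\times Q^4$ with the following properties. Its solution is strongly regular and satisfies (4). From each point of an open set whose closure contains $v^*$, the Newton iterates of the projection reformulation satisfy*
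$$\exp(-c_1\rho(p)^k)\le\|v^k-v^*\|\le\exp(-c_2\rho(p)^k)\qquad(k\ge0),$$
*where $c_1,c_2>0$ depend on the starting point.*

**Proof:** Suppose $\Pi_C$ is smooth near $w=x-s$, with $(x,s)\in M_C$. The next iterate is then $w^+=x^+-s^+$, where $(x^+,s^+)$ is the point of the tangent space to $M_C$ at $(x,s)$ with
$$x^+-x^*\in\ker A,\qquad s^+-s^*\in\operatorname{range}A^T.$$
It does not depend on $y$. This description and strong regularity are both preserved on passing to the dual program, which exchanges $p$ and $q$.

It therefore suffices to realize the order $\rho=p-1$ for $2<p\le3$, and the order $\rho=p$ for $1<p<2$. In each case Propositions 1 and 2 give the upper estimate. For the lower one, we exhibit an entry of $w-w^*$ whose absolute value $t$ satisfies $t^+\ge\kappa t^\rho>0$ at every step, with $\kappa$ fixed.

**case 1: $2<p\le3$.**
Minimize $x_0$ over $P_p^3$ subject to $x_1=1$ and $x_2=0$. The solution has $x^*=(1;1;0)$ and $s^*=(1;-1;0)$. It is strongly regular, because $\nabla\|\cdot\|_p$ is Lipschitz near $(1;0)$.

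Let $w$ be near $w^*$ with $w_2\ne0$. By (10), $x_2\sim w_2$ and $|s_2|x_0^{p-1}=s_0|x_2|^{p-1}$. Linearizing the logarithm of this identity gives
$$\frac{s_2^+-s_2}{s_2}=\frac{s_0^+-s_0}{s_0}+(p-1)\Bigl(\frac{x_2^+-x_2}{x_2}-\frac{x_0^+-x_0}{x_0}\Bigr).$$
Since $x_2^+=0$, the right side tends to $1-p$ as $w\to w^*$. Hence
$$|w_2^+|=|s_2^+|=(p-2+o(1))\,|w_2|^{p-1}.$$

**case 2: $1<p<2$.**
Take blocks $x\in P_p^3$ and $\xi\in Q^4$, with dual blocks $s$ and $\sigma$. Consider
$$\min\ \xi_0\quad\text{s.t.}\quad x_0=1,\quad\xi_1=1,\quad2\xi_2=x_1-1,\quad2\xi_3=x_2-x_1+1.$$
The dual equations reduce to
$$\sigma_0=1,\qquad 2s_1=\sigma_3-\sigma_2,\qquad 2s_2=-\sigma_3.$$
The solution has $x^*=(1;1;0)$, $s^*=0$, $\xi^*=(1;1;0;0)$ and $\sigma^*=(1;-1;0;0)$.

Strong regularity follows as in Corollary 1. After eliminating $\xi$ and rescaling by $x_0$, a perturbed problem minimizes a smooth, locally strongly convex function over the unit $p$-ball. Its gradient determines $\bar s$, and $s_0=-\bar s^T\bar x/x_0$.

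Let $w_0,w_1,w_2$ be the entries of the first block of $w$. Put $t=w_2$ and $\mu=(w_1-w_0)/2$. We show that, for small $t_0$, the open set
$$0<t<t_0,\qquad t/5<\mu<t/2,\qquad\|w-w^*\|<4t\tag{17}$$
is invariant under the Newton step.

On this set the first block has the form (10), with $\lambda=1+O(t)$, $\omega=O(t)$ and $0<u_2=O(t)$. From $t=\lambda u_2+\omega u_2^{p-1}$ and $2\mu=\lambda(u_1-1)+\omega(1+\hat u_1)$ we get
$$u_2=t+O(t^p),\qquad\omega=\mu+O(t^p).$$

By Propositions 1 and 2, $w^+-w^*$ and the remainder (7) are $O(t^p)$. So $(x^+,s^+)$ is within $O(t^p)$ of $(x^*,0)$. It has the form (11), with $\alpha=1$ and $\alpha'=O(t^p)$. Since $x_2^+=u_2+\lambda d_2=O(t^p)$, we have $d_2\sim-t$.

Moreover, (11) gives $\hat u^T\bar x^+=1$ and $(1;u)^Ts^+=0$. Using $\hat u_1=(1-u_2^p)^{1/q}$, we obtain, up to errors $o(t^p)$,
$$x_1^+-1=a:=t^p/q,\qquad s_2^+=\beta:=(p-1)\mu t^{p-1},\qquad s_0^+=-s_1^+.$$

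The set $M_{Q^4}$ is smooth near $(\xi^*,\sigma^*)$. Hence $(\xi^+,\sigma^+)$ is within $O(t^2)$ of the tangent space at that point, which is
$$\xi_0=\xi_1,\qquad\sigma_0=-\sigma_1,\qquad\sigma_2=-\xi_2,\qquad\sigma_3=-\xi_3.$$
The primal and dual equations now give $x_2^+=a+4\beta$ and $s_1^+=a/4-\beta$, up to $o(t^p)$. Thus
$$w^+-w^*=\bigl(a/4-\beta;\ 3a/4+\beta;\ a+3\beta;\ 0;\ 0;\ a;\ 4\beta\bigr)+o(t^p).$$

Up to $o(t^p)$, we therefore have $t^+=a+3\beta$, $\mu^+=a/4+\beta$ and $\|w^+-w^*\|\le3t^+$. The ratio $(a/4+\beta)/(a+3\beta)$ lies in $[1/4,1/3]$. So $w^+$ satisfies (17), and $t^+\ge t^p/(2q)$. ■

## 6 Properties

Some values of the best order are listed below. The value for $q$ is the same as that for $p$.

| $p$ | $2$ | $2.1$ | $2.5$ | $\varphi+1$ | $3$ | $4$ | $10$ |
|---|---|---|---|---|---|---|---|
| $\rho(p)$ | $2$ | $1.1$ | $1.5$ | $1.618\ldots$ | $1.5$ | $4/3$ | $10/9$ |

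The order is discontinuous at the second-order cone: it equals $2$ at $p=2$, but tends to $1$ as $p\to2$.

Both local conclusions of [15] need stronger hypotheses when $p\ne2$. Nondegeneracy no longer gives regularity, for any reformulation (Example 1). Strong regularity restores regularity, but not the quadratic estimate (Theorem 2). If strict complementarity is assumed as well, order $2$ is attainable exactly when $\max(p,q)\ge3$. This follows from Propositions 1 and 2 and the proof of Corollary 1, whose extra block is strictly complementary. Order $2$ is also attainable at any strongly regular solution without a sparse block.

Lemma 4 gives a quick test for other cones. Take the exponential cone $\operatorname{cl}\{x: x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}$ and $s^*=(0;0;1)$. The points $(-1;t;te^{-1/t})$ are at distance at least $t$ from $F(s^*)$, so they violate Lemma 4(i) for every $\nu$. By Corollary 1, this cone admits no order above $1$.

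The lower bounds have two limits. For arbitrary reformulations they concern the estimate (6); slow convergence of entire sequences is proved only for the projection reformulation. They also apply to Newton's method on a fixed, regular, locally Lipschitz system. Methods that change the system during the iteration, such as smoothing or active-set identification, are not covered.
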